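\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{A Short Proof that Inertial Mining Is an Equilibrium among Minority Miners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inertial mining is a variant of the Bitcoin protocol in which miners leave their branch only for a chain that leads by $I$ blocks. \citet*{mpt} introduced it in a mining game without network delays, where a miner's payoff is their long-run share of the longest chain. They showed that it is an equilibrium for all large $I$, provided every miner has less than half of the computational power. We give a shorter, self-contained proof of this theorem, based on counting orphaned blocks. The proof also yields an explicit threshold: if the largest miner has power $(1-\delta)/2$ with $\delta>0$, then every $I\ge 2+(5/\delta)\ln(2/\delta)$ suffices.
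\end{abstract}

\section{Introduction}

\citet{nakamoto} asked Bitcoin miners to do two things: extend the longest chain of blocks, and publish each new block at once. If all comply, each miner's long-run share of the chain equals their share of the computational power. \citet{eyal} found that compliance need not be an equilibrium, because a large enough minority miner gains by withholding blocks.

\citet*{mpt} repaired this with \emph{inertial mining}. An inertial miner keeps following their current branch, and chooses at random wherever it forks. They leave it only for a chain that leads all others by at least $I$ blocks. The main theorem of that paper concerns a game with no network delays, in which payoffs are long-run shares of the longest chain. It states that if every miner has less than half of the power, then inertial mining is an equilibrium for all sufficiently large $I$.

The original proof follows individual blocks. It attributes each displaced honest block to a ``killer'' block of the deviating miner, by a rule that involves a second large parameter $J$. It then bounds the expected impact of each block through a case analysis of the ways in which that block can be adopted. Finally, it passes from expected block counts to the limiting share by means of a restarting strategy and a lemma on ratios of random sequences.

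We prove the same theorem without any of these steps, by comparing totals. Call a block an \emph{orphan} if it is not on the longest chain, and suppose that one miner, with power $\alpha<1/2$, deviates. The others mine a fraction $1-\alpha$ of all blocks. They therefore keep their fair share of the chain as long as they own at most a fraction $1-\alpha$ of the orphans. They can abandon one of their blocks in two ways. The first is a random choice at a fork. This choice treats all competing blocks alike, so it accounts for at most half of the orphans. The second is a switch to a chain that leads by $I$. Since $1-\alpha>1/2$, it remains to show that the losses from switches are small \emph{relative to the number of orphans}.

For this we look at \emph{stalls}: periods after which the compliant miners are still working on the same block. On the one hand, a stall produces an orphan with probability at least one half. On the other hand, a harmful switch requires the deviator to outmine the others by at least $I-2$ blocks, counting from some stall. Whatever the strategy, this is exponentially unlikely for each stall.

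The argument also gives an explicit sufficient value of $I$, a calculation that \citet{mpt} leave open. For example, $I=29$ suffices if no miner has more than a third of the power, and $I=60$ suffices if none has more than $40\%$.

\subsection{Related literature}

The model, the protocol and the theorem are due to \citet{mpt}, whose proof is the only earlier one we know of. We keep several of its ideas: merging the compliant miners into one player, the monotonicity of the depth at which they mine, and the use of fair tie-breaking together with a random walk with negative drift. Our treatment of the end of the longest chain adapts an argument from their results on centralized equilibria. Everything that we use from their paper is proved again below. What is new here is the comparison of both kinds of loss with the number of orphans, and the use of stalls to make this comparison for switches.

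Counting wasted blocks is an older idea. \citet{eyal} explain the profit from selfish mining by noting that honest miners waste proportionally more work than the attacker. \citet{grunspan} count each side's orphans to show that honest mining is optimal under a modified difficulty adjustment. Tracing a chain back to its last honest block, and then comparing block counts, is standard in the security analysis of Bitcoin \citep{garay,dembo}.

Another strand of work bounds the gain from deviations against the usual longest-chain rule. It uses Markov decision processes \citep{ssz,lee} or potential functions on the states of a fork \citep{kiayias,sakurai}. Our argument does not require a description of these states.

\section{The Model}

We recall the game of \citet{mpt}.

\subsection{Blocks and chains}

A \emph{block} $(x,y)\in[0,1]^2$ consists of its own label $x$ and the label $y$ of its \emph{parent}, of which it is a \emph{child}. The \emph{genesis} block $m_0=(0,0)$ is regarded as having no parent. A \emph{chain} is a finite sequence of blocks with distinct labels that starts at $m_0$, and in which each later block is a child of the one before it. The length $|C|$ of a chain $C$ is its number of blocks. The \emph{depth} of a block is the length of the chain that ends in it.

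\subsection{The Bitcoin Mining Game}

Each of finitely many players has a \emph{mining power} $\alpha_i>0$, and these sum to one. Write $M_t^i$ for the blocks that player $i$ owns at the end of period $t$, and $P_t$ for the blocks that are public by then. Initially there is only the genesis block, which is public and has an arbitrary owner. Each period $t=1,2,\ldots$ has three stages.
\begin{enumerate}
\item A public random signal $\Xi_t$ is revealed, and each player $i$ names a label $b_t^i$.
\item Nature selects one player, choosing $i$ with probability $\alpha_i$. That player mines, and owns, the block $m_t=(x,b_t^i)$, where $x$ is uniform on $[0,1]$.
\item Each player may publish any of their own blocks.
\end{enumerate}
The signals are identically distributed, and each signal, selection and label is drawn independently of everything that precedes it. Players see the signals, the public blocks, and their own blocks and actions. They may randomize.

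Almost surely no new label equals a label drawn or named earlier, and we discard the null event on which this fails. We can then identify blocks with their labels, and \emph{mining times increase along every chain}.

Let $\mathcal C_T$ be the set of longest chains in $P_T$. The utility of player $i$ is
\[
u_i=\liminf_{T\to\infty}\frac{1}{|\mathcal C_T|}\sum_{C\in\mathcal C_T}\frac{|C\cap M_T^i|}{|C|}.
\]
A strategy profile is an \emph{equilibrium} if no player can raise their expected utility by a unilateral change of strategy.

\section{Inertial Mining: Equilibrium by Counting Orphans}

Under \emph{inertial mining} with parameter $I\in\mathbb N$, a player publishes each of their blocks in the period in which it is mined. Their first \emph{target} $b_1^i$ is the genesis block, and $b_{t+1}^i$ is chosen as follows.\footnote{A public chain is \emph{maximal} if its last block has no public child. These are the chains that the protocol compares. \citet{mpt} list ``single chain,'' ``direct continuation'' and ``randomized fork resolution'' separately. In the first two cases the walk in the inertia rule meets no fork, so one rule covers all three.}
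\begin{itemize}
\item \textbf{Switch.} If $P_t$ has several maximal chains, and one of them is longer than each of the others by at least $I$, then $b_{t+1}^i$ is the last block of that chain.
\item \textbf{Inertia.} Otherwise, walk from $b_t^i$ through $P_t$, using $\Xi_{t+1}$ to move at each step to a uniformly random public child. The walk stops at a block with no public child, and this block is $b_{t+1}^i$.
\end{itemize}

If everyone follows the protocol, all blocks form one public chain. The strong law of large numbers then gives $u_i=\alpha_i$ almost surely. The following is the main theorem of \citet{mpt}, with an explicit threshold added.

\begin{theorem}\label{thm:main}
Suppose that $\max_i\alpha_i<1/2$, and let $\delta_0=1-2\max_i\alpha_i$. Then inertial mining is an equilibrium of the mining game for every integer
\begin{equation}\label{eq:I}
I\ \ge\ 2+\frac{5}{\delta_0}\ln\frac{2}{\delta_0}.
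\end{equation}
\end{theorem}

The rest of this section contains the counting arguments. The two remaining calculations are in the appendix.

Fix $I$ satisfying \eqref{eq:I}. Let player $i$ use an arbitrary, possibly mixed, strategy, while all others follow the protocol. The others always share a target, so we treat them as a single player $j$. Put
\[
\alpha=\alpha_i,\qquad \beta=1-\alpha,\qquad \delta=\beta-\alpha\ge\delta_0 .
\]
The right side of \eqref{eq:I} decreases in $\delta_0\in(0,1]$, so \eqref{eq:I} also holds with $\delta$ in place of $\delta_0$. We must show that $\E[u_i]\le\alpha$.

Let $A(s,t)$ and $H(s,t)$ be the numbers of blocks mined by $i$ and by $j$ in periods $s+1,\ldots,t$. Regardless of the strategy, $Z_t=A(0,t)-H(0,t)$ is a random walk with independent $\pm1$ steps of mean $-\delta$. A longest chain in $P_T$ omits
\[
W_T=T+1-\max\{|C| : C\subseteq P_T\text{ is a chain}\}
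\]
of the blocks $m_1,\ldots,m_T$. This is the number of \emph{orphans}, published or not.

Write $b_t$ for the target of $j$ in period $t$, $G_t$ for the chain ending in $b_t$, and $d_t=|G_t|$. Period $t$ is a \emph{stall} if $b_{t+1}=b_t$. Let $S_T$ be the number of stalls among periods $1,\ldots,T-1$.

\begin{claim}\label{clm:advance}
If period $t$ is not a stall, then $d_{t+1}\ge d_t+1$. If it is a stall, then $m_t$ is mined by $i$.
\end{claim}
\begin{proof}
A target that moves goes either to one of its descendants or to the end of the unique longest public chain. In both cases its depth increases. If $j$ mines $m_t$, then $b_t$ has a child in $P_t$ while $b_{t+1}$ has none, so $t$ is not a stall.
\end{proof}

Our first observation is that stalls produce orphans.

\begin{claim}\label{clm:stall}
$\E[S_T]\le 2\,\E[W_T]$ for every $T$.
\end{claim}
\begin{proof}
Suppose that $r<T$ is a stall and that $j$ mines $m_{r+1}$. The parent of $m_{r+1}$ is $b_r$, which existed before period $r$. Hence no chain contains both $m_r$ and $m_{r+1}$. Pairs $(m_r,m_{r+1})$ of this kind are disjoint, since the first block is mined by $i$ and the second by $j$. So there are at most $W_T$ of them. Their expected number is $\beta\,\E[S_T]$, and $\beta>1/2$.
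\end{proof}

We now turn to the losses of $j$. A block $m_t$ mined by $j$ is \emph{dropped in period $v$} if $v\ge t$ is the first period for which $m_t\notin G_{v+1}$. It remains counted as dropped even if $j$ later returns to it. We say that it is dropped \emph{by inertia} or \emph{by a switch}, according to the rule that selects $b_{v+1}$. Let $R_T$ and $K_T$, respectively, be the numbers of blocks dropped in these two ways in periods $1,\ldots,T$.

\begin{claim}\label{clm:last}
Let $C\subseteq P_v$ be a chain, and let $m_s$ be the last block on $C$ mined by $j$, with $s=0$ if there is none. Then
\begin{enumerate}
\item[(a)] $|C|\le d_{s+1}+A(s,v)$;
\item[(b)] every block mined by $j$ in periods $1,\ldots,s$ is on $C$ or was dropped before period $s$.
\end{enumerate}
\end{claim}
\begin{proof}
The depth of $m_s$ is at most $d_{s+1}$, by Claim~\ref{clm:advance} if $s\ge1$ and trivially if $s=0$. The later blocks of $C$ were mined by $i$ in periods $s+1,\ldots,v$. This gives (a). For (b), let $s\ge1$. An earlier block of $j$ that was not dropped before period $s$ lies on $G_s$, and $C$ begins with $G_s$ followed by $m_s$.
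\end{proof}

Our second observation is that a switch can drop blocks only if $i$ has been lucky since some stall.

\begin{claim}\label{clm:switch}
If a switch drops $k\ge1$ blocks in period $v$, then there is a stall $r\le v-k$ such that $Z_v-Z_r\ge I-2$.
\end{claim}
\begin{proof}
Apply Claim~\ref{clm:last} to the new chain $C=G_{v+1}$, and write $A=A(s,v)$ and $H=H(s,v)$. By part (b), the dropped blocks were mined after period $s$. Thus $s<v$ and $k\le H$.

Each dropped block either lies on $G_v$ or is the public child $m_v$ of $b_v$. It therefore lies on a maximal chain in $P_v$ of length at least $d_v$. This chain is not $C$, so the switch rule gives $|C|\ge d_v+I$.

Let $q$ be the number of stalls among the $A+H-1$ periods $s+1,\ldots,v-1$. By Claims~\ref{clm:last}(a) and~\ref{clm:advance},
\[
d_{s+1}+A\ \ge\ |C|\ \ge\ d_v+I\ \ge\ d_{s+1}+(A+H-1-q)+I .
\]
Hence $q\ge H+I-1\ge k$. Let $r$ be the first of these stalls, so that $v-r\ge q\ge k$. In periods $r+1,\ldots,v$, player $i$ mines a block in each of the other $q-1$ stalls, and $j$ mines at most $H$ blocks. So $Z_v-Z_r\ge q-1-H\ge I-2$.
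\end{proof}

We can now compare both kinds of loss with the number of orphans.

\begin{proposition}\label{prop:losses}
Under the hypotheses of Theorem~\ref{thm:main}, for every strategy of player $i$,
\begin{enumerate}
\item[(i)] $R_T\le \frac12W_T+o(T)$ almost surely;
\item[(ii)] $\E[K_T]\le\frac{\delta}{4}\,\E[W_T]$ for every $T$.
\end{enumerate}
\end{proposition}

Part (i) expresses the fairness of the random choice at forks. Part (ii) is a union bound that combines Claims~\ref{clm:stall} and~\ref{clm:switch}. Player $j$ can afford to lose $\beta W_T=(\frac12+\frac\delta2)W_T$ blocks, and this is what yields the theorem.

\section{Discussion and Conclusion}

The proof separates the roles of the two rules of inertial mining. Uniform choice at forks holds the compliant miners' losses to half of the orphans. Because these miners are a majority, that leaves them a margin proportional to the number of orphans. A large $I$ keeps the losses from switches within this margin, whether the deviator departs from the protocol often or rarely.

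The threshold \eqref{eq:I} is sufficient, and we do not claim that it is the smallest possible. Like the original theorem, ours concerns unilateral deviations in a model where a published block reaches all miners at once. Network delays would create orphans even when nobody deviates, and would call for a further argument.

\begin{thebibliography}{99}

\bibitem[Azuma(1967)]{azuma}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19(3):357--367, 1967.

\bibitem[Dembo et~al.(2020)]{dembo}
A.~Dembo, S.~Kannan, E.~N. Tas, D.~Tse, P.~Viswanath, X.~Wang, and O.~Zeitouni. Everything is a race and Nakamoto always wins. In \emph{ACM Conference on Computer and Communications Security}, 2020. arXiv:2005.10484.

\bibitem[Eyal and Sirer(2018)]{eyal}
I.~Eyal and E.~G. Sirer. Majority is not enough: Bitcoin mining is vulnerable. \emph{Communications of the ACM}, 61(7):95--102, 2018.

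\bibitem[Garay et~al.(2015)]{garay}
J.~Garay, A.~Kiayias, and N.~Leonardos. The Bitcoin backbone protocol: Analysis and applications. In \emph{EUROCRYPT}, 2015.

\bibitem[Grunspan and P\'erez-Marco(2022)]{grunspan}
C.~Grunspan and R.~P\'erez-Marco. Block withholding resilience. arXiv:2211.07270, 2022.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Kiayias et~al.(2016)]{kiayias}
A.~Kiayias, E.~Koutsoupias, M.~Kyropoulou, and Y.~Tselekounis. Blockchain mining games. In \emph{ACM Conference on Economics and Computation}, 2016. arXiv:1607.02420.

\bibitem[Lee(2026)]{lee}
S.~Lee. Revisiting optimal selfish mining: Revenue bounds and optimal stationary policies. arXiv:2612.24760, 2026.

\bibitem[Mueller-Frank et~al.(2026)Mueller-Frank, Pan, and Tamuz]{mpt}
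M.~Mueller-Frank, M.~Pan, and O.~Tamuz. Decentralized equilibrium for Bitcoin mining. arXiv:2604.06092, 2026.

\bibitem[Nakamoto(2008)]{nakamoto}
S.~Nakamoto. Bitcoin: A peer-to-peer electronic cash system. White paper, 2008.

\bibitem[Sakurai et~al.(2026)]{sakurai}
A.~Sakurai, T.~Nakai, and K.~Shudo. Near-tight theoretical bounds for incentive compatibility in Bitcoin mining. arXiv:2607.24415, 2026.

\bibitem[Sapirshtein et~al.(2016)]{ssz}
A.~Sapirshtein, Y.~Sompolinsky, and A.~Zohar. Optimal selfish mining strategies in Bitcoin. In \emph{Financial Cryptography and Data Security}, 2016. arXiv:1507.06183.

\end{thebibliography}

\appendix

\section{Appendix: Missing Proofs}

Besides Fatou's lemma and the strong law of large numbers, we use two textbook facts. First, a martingale $(X_T)$ with uniformly bounded increments satisfies $X_T=o(T)$ almost surely \citep{azuma}. Second, a sum of $n$ independent $[-1,1]$-valued random variables exceeds its mean by at least $x\ge0$ with probability at most $e^{-x^2/(2n)}$ \citep{hoeffding}.

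\subsection{Proof of Proposition~\ref{prop:losses}}

\begin{proof}
(i) If $j$ mines $m_t$ and $b_{t+1}$ is selected by inertia, let $c_t$ be the number of children of $b_t$ in $P_t$ other than $m_t$. In all other periods let $c_t=0$.

Under inertia $G_{t+1}$ contains $G_t$, so the only block that can be dropped in period $t$ is $m_t$. The signal $\Xi_{t+1}$ is drawn after $P_t$ is determined. Hence, given all play through period $t$, inertia drops a block in that period with probability
\[
p_t=\frac{c_t}{c_t+1}\le\frac{c_t}{2}.
\]
Thus $R_T-\sum_{t\le T}p_t$ is a martingale with bounded increments, and is $o(T)$ almost surely.

By Claim~\ref{clm:advance}, the periods in which $j$ mines have distinct targets, and these have disjoint sets of children. A chain contains at most one child of each block. So $\sum_{t\le T}c_t\le W_T$, and (i) follows.

\medskip
(ii) Claim~\ref{clm:switch}, with $n=v-r$, gives
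\[
K_T\le\sum_{r=1}^{T-1}\mathbf 1\{r\text{ is a stall}\}\sum_{n\ge1}n\,\mathbf 1\{Z_{r+n}-Z_r\ge I-2\}.
\]
Whether $r$ is a stall is settled before nature selects the miner of period $r+1$, so the two indicators are independent. Therefore
\[
\E[K_T]\le\varepsilon\,\E[S_T],\qquad\text{where}\quad \varepsilon=\sum_{n\ge1}n\,\Pr[Z_n\ge I-2].
\]
Apply Hoeffding's inequality with $x=I-2+\delta n$, and use $\sum_{n\ge1}ne^{-cn}=(2\sinh(c/2))^{-2}\le c^{-2}$ for $c>0$. This gives
\[
\varepsilon\ \le\ e^{-\delta(I-2)}\sum_{n\ge1}ne^{-\delta^2n/2}\ \le\ \Bigl(\frac{\delta}{2}\Bigr)^5\cdot\frac{4}{\delta^4}\ =\ \frac{\delta}{8},
\]
where the second step uses \eqref{eq:I}. Claim~\ref{clm:stall} now gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $C$ be any longest chain in $P_T$, and define $s$ as in Claim~\ref{clm:last}. The asymptotic estimates below hold almost surely, uniformly over the choice of $C$. Since $G_{T+1}\subseteq P_T$, Claims~\ref{clm:advance} and~\ref{clm:last}(a) give
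\[
d_{s+1}+H(s,T)\ \le\ d_{T+1}\ \le\ |C|\ \le\ d_{s+1}+A(s,T).
\]
So $Z_T\ge Z_s$, and the strong law yields
\[
\delta(T-s)\le2\max_{0\le t\le T}|Z_t+\delta t|=o(T).
\]
In particular $H(0,s)=\beta T+o(T)$. By Claim~\ref{clm:last}(b) and Proposition~\ref{prop:losses}(i), the number of blocks of $j$ on $C$ is at least
\begin{align*}
H(0,s)-R_T-K_T&\ \ge\ \beta T-\tfrac12W_T-K_T-o(T)\\
&\ =\ \beta|C|+\tfrac{\delta}{2}W_T-K_T-o(T),
\end{align*}
where we used $T+1=|C|+W_T$ and $\beta-\frac12=\frac\delta2$.

For all large $T$ we have $T/2\le H(0,T)\le d_{T+1}\le|C|\le T+1$. Dividing by $|C|$, we see that the share of $i$ in every longest chain is at most
\[
\alpha+Y_T+o(1),\qquad\text{where}\quad Y_T=\frac{2K_T-\frac{\delta}{2}W_T}{T}.
\]
Here $Y_T\ge-1$ because $W_T\le T$, and $\E[Y_T]\le0$ by Proposition~\ref{prop:losses}(ii). By Fatou's lemma,
\[
\E[u_i]\ \le\ \alpha+\E\Bigl[\liminf_{T\to\infty}Y_T\Bigr]\ \le\ \alpha+\liminf_{T\to\infty}\E[Y_T]\ \le\ \alpha .
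\]
Following the protocol gives player $i$ exactly $\alpha$, so no deviation is profitable.
\end{proof}

\end{document}
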